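# Short proofs for the closed-loop consistency analysis of continuous-time refined instrumental variable methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** González, Pan, Rojas and Welsh studied how the closed-loop consistency of the SRIVC and CLSRIVC estimators depends on the type of controller. We give short, self-contained proofs of their main results, for stable loops and convergent iterations. With a discrete-time controller, one identity shows that a CLSRIVC converging point is the true parameter whenever their condition on the normal matrix holds there. The same is true of SRIVC outside a null set of model denominators, given white noise, no direct feedthrough, and the usual order, coprimeness and sampling conditions. An example shows that this null set cannot be removed. With a continuous-time controller, a dynamic plant and a non-constant reference, one scalar limit shows that at every sampling period both estimators are inconsistent for almost every plant–controller pair.

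## 1 Introduction

Continuous-time models often have to be estimated from samples collected under feedback. Two standard tools are the simplified refined instrumental variable method SRIVC [12] and its closed-loop version CLSRIVC [2]. Both interpolate the sampled plant input, so their accuracy depends on how the controller drives the plant between samples.

The consistency theory of these methods descends from the work of Söderström and Stoica [9,10]. It was developed for open-loop SRIVC in [5] and for CLSRIVC in [6]. González, Pan, Rojas and Welsh [3] then treated both estimators under both types of controller. Their main result comprises four theorems: each estimator fails to be generically consistent under continuous-time control, and is generically consistent under discrete-time control. The proofs split the regressor into several terms, factor the normal matrix through Sylvester matrices, and use excitation and analyticity lemmas from [5]. More recently, Vau and Bourlès [11] related the fixed points of the discrete-time iteration to the output error criterion, in open loop. We know of no later proof of the four theorems.

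This paper works directly with the equation satisfied by a converging point. Its contributions are as follows:

- For continuous-time control, we examine one entry of that equation at the true parameter. No matrix is inverted. In [3,6] the bias term is asserted to be non-zero in general. We prove that it is non-zero for almost every loop with a dynamic plant and a non-constant reference.
- For discrete-time control, we observe that the hypothesis of [3] already makes the normal matrix non-singular. For CLSRIVC it also forces the converging point to be the true parameter. This takes a few lines and needs no genericity argument.
- For SRIVC under discrete-time control and white noise, we prove uniqueness outside a null set of model denominators, which is what the argument of [3] yields. The statement in [3, Section 5.1] omits this exception. We do not prove that literal statement, because it is false, as a second-order example shows.

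Sections 2 and 3 describe the loops and the estimators. Sections 4 and 5 contain the proofs. Section 6 gives the example, on which no other result depends, and Section 7 concludes. Routine facts about sampled filters are proved in the Appendix.

## 2 Feedback settings

The plant is $G^*(p)=B^*(p)/A^*(p)$, where $p$ is the differentiation operator, $A^*(0)=1$, and $m^*=\deg B^*\le n^*=\deg A^*$. Signals are sampled with period $h$, and $q$ is the forward shift.

For a proper stable $K(p)$, we write $[K]$ for its zero-order hold equivalent. This is the discrete-time filter whose step response is the sampled step response of $K$. The map $K\mapsto[K]$ is linear but not multiplicative.

Let $r$ be the reference, $v$ the output disturbance, and $w=r-v$. The sampled input $u$ and output $y$ arise in one of two ways.

- *Setting 1.* The controller is $C(p)$, and $r,v$ are constant between samples:
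$$Q=\frac{C}{1+G^*C},\qquad u=[Q]w,\qquad y=[G^*Q]w+v. \tag{1}$$
- *Setting 2.* The controller is $C_{\rm d}(q)$, followed by a zero-order hold:
$$Q=\frac{C_{\rm d}}{1+[G^*]C_{\rm d}},\qquad u=Qw,\qquad y=[G^*]u+v. \tag{2}$$

The model is $G=B/A$, with $A=1+a_1p+\dots+a_np^n$ and $B=b_0+\dots+b_mp^m$. Its parameter is $\theta=(a_1,\dots,a_n,b_0,\dots,b_m)^\top$. The true parameter $\theta^*$ is padded with zeros if necessary.

**Assumption 1.** The polynomial $A^*$ is Hurwitz and coprime with $B^*$. The controller is proper and non-zero, and the loop is well posed and internally stable.

**Assumption 2.** The sequences $r$ and $v$ are independent and stationary with finite second moments, and $v$ has zero mean. Their sample auto- and cross-correlations converge almost surely to their expectations.

**Assumption 3.** We have $m\le n$ and $\min(n-n^*,m-m^*)=0$. In Setting 2, also $n-n^*\le n^*-m^*$.

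These are the standing assumptions of [3], with the ergodicity that it takes from [7] written out. Expectations refer to steady state.

## 3 The two estimators

Define
$$\psi=\frac1A\,(-pG,\dots,-p^nG,\;1,\dots,p^m)^\top,$$
$$\varphi=\big(-[p/A]y,\dots,-[p^n/A]y,\;[1/A]u,\dots,[p^m/A]u\big)^\top .$$
Let $Q_\theta$ be $Q$ with $G$ in place of $G^*$. The instrument is
$$\hat\varphi=\begin{cases}[\psi]u&\text{for SRIVC},\\ [\psi Q_\theta]r&\text{for CLSRIVC in Setting 1},\\ [\psi]Q_\theta r&\text{for CLSRIVC in Setting 2}.\end{cases}$$
The algorithms run on the open set $\Theta$ where $A$ is Hurwitz of degree $n$ and, for CLSRIVC, the model loop is well posed and internally stable.

By linearity, the residual is
$$\varepsilon:=[1/A]y-\varphi^\top\theta=y-[G]u .$$
Put $M_N=\frac1N\sum_{k=1}^N\hat\varphi_k\varphi_k^\top$ and $f_N=\frac1N\sum_{k=1}^N\hat\varphi_k\varepsilon_k$. The instrumental variable step can then be written as
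$$M_N(\theta_j)(\theta_{j+1}-\theta_j)=f_N(\theta_j). \tag{3}$$
The limiting versions are the normal matrix $M=\mathbb E\{\hat\varphi_k\varphi_k^\top\}$ and the vector $f=\mathbb E\{\hat\varphi_k\varepsilon_k\}$.

We call $\bar\theta\in\Theta$ a *converging point* if the iterations converge to some $\bar\theta^N$ for all large $N$, and $\bar\theta^N\to\bar\theta$. The estimator is *consistent* if $\bar\theta^N\to\theta^*$ almost surely. It is *generically consistent* with respect to given parameters if it is consistent for almost all their values.

**Lemma 1.** *Under Assumptions 1–3, almost surely, every converging point satisfies $f(\bar\theta)=0$.*

*Proof.* Letting $j\to\infty$ in (3) gives $f_N(\bar\theta^N)=0$. By Lemma 10, $f$ is continuous and $f_N\to f$ uniformly near $\bar\theta$. ∎

**Remark 2.** If $n>n^*$, then $\theta^*$ lies on the boundary of $\Theta$. For a limit with $\deg\bar A<n$, the analysis in [3] takes for granted that the filters are proper and stable and that $f(\bar\theta)=0$. We count such a limit as a converging point under the same proviso. The proofs below then apply unchanged, with "coprime" understood to include $\deg\bar B=m$.

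We use one outside fact: a real analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero [4]. In one variable, that zero set is discrete. Its use in consistency proofs goes back to [9,10].

## 4 Analysis of both estimators in Setting 1

Write $\rho_i=\mathbb E\{v_kv_{k-i}\}$ and, for a stationary signal $x$, let $d_x=\frac12\mathbb E\{(x_k-x_{k-1})^2\}$. The only excitation we need is $d_r>0$, which follows from persistent excitation of order two.

**Theorem 3.** *Consider SRIVC or CLSRIVC in Setting 1. Suppose that Assumptions 1–3 hold, $n^*\ge1$ and $d_r>0$. Then $f(\theta^*)\ne0$, so that almost surely $\theta^*$ is not a converging point, in each of the following cases:*

1. *For every controller with $C(0)\ne0$ (integrators allowed), almost every plant, and all $h$ outside a discrete subset of $(0,\infty)$ that depends on the loop. For SRIVC we assume here that $d_w+\rho_2\neq0$, which holds if $v$ is white.*
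2. *For every $h>0$ and almost every plant–controller pair of given degrees, with no further condition on the noise.*

*Hence neither estimator is generically consistent, whether with respect to plant and sampling period in case 1, or plant and controller in case 2.*

*Proof.* Let $F(h)$ be the entry of $f(\theta^*)$ belonging to $b_0$. By (1), $F(h)=\mathbb E\{\zeta_k\varepsilon_k\}$, where
$$\varepsilon=\big([G^*Q]-[G^*][Q]\big)w+v,\qquad \zeta=\begin{cases}[1/A^*][Q]w&\text{(SRIVC)},\\ [Q/A^*]r&\text{(CLSRIVC)}.\end{cases}$$
By Lemma 10, $F$ is analytic on $(0,\infty)$. Its zeros are therefore discrete whenever $\ell=\lim_{h\to\infty}F(h)$ is non-zero.

Let subscripts $0$ and $\infty$ denote values at $p=0$ and $p=\infty$. As $h\to\infty$, all transients die out within one sample:
$$[K]\to K_\infty(1-q^{-1})+K_0q^{-1}. \tag{4}$$
Put $\delta_k=w_k-w_{k-1}$ and $\kappa=(G^*_0-G^*_\infty)(Q_0-Q_\infty)$. Then (4) gives, in mean square,
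$$\varepsilon_k\to\kappa\delta_{k-1}+v_k,\qquad \zeta_k\to\begin{cases}Q_\infty\delta_{k-1}+Q_0w_{k-2}&\text{(SRIVC)},\\ Q_0r_{k-1}&\text{(CLSRIVC)}.\end{cases}$$
Stationarity gives $\mathbb E\{w_k\delta_k\}=-\mathbb E\{w_{k-1}\delta_k\}=d_w\ge d_r>0$, and the analogous identity holds for $r$. Thus
$$\ell=\begin{cases}\kappa(2Q_\infty-Q_0)d_w-Q_\infty(\rho_1-\rho_2)-Q_0\rho_2&\text{(SRIVC)},\\ \kappa Q_0d_r&\text{(CLSRIVC)}.\end{cases} \tag{5}$$

Suppose that $C(0)\neq0$, put $c=1/C(0)$, and vary $b_0^*=G_0^*$ alone. Then $G^*_\infty$ and $Q_\infty$ stay fixed, while $Q_0=1/(b_0^*+c)$. So $\ell$ is a rational function of $b_0^*$, and it has finitely many zeros unless it vanishes identically. There are three cases.

- For CLSRIVC, no factor in (5) vanishes identically.
- For SRIVC with $Q_\infty\ne0$, the rational function behaves like $-2Q_\infty^2d_wb_0^*$ at infinity.
- For SRIVC with $Q_\infty=0$,
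$$\ell=-Q_0\Big(d_w\frac{b_0^*-G^*_\infty}{b_0^*+c}+\rho_2\Big).$$
This vanishes identically only if both $d_w+\rho_2=0$ and $c=-G^*_\infty$.

Statement 1 follows. Moreover, $C(0)\ne0$ and $c\ne-G_\infty^*$ for almost every plant–controller pair. Hence $\ell\neq0$ for almost every pair, whatever the noise.

Let $\mathcal N_h$ be the set of pairs with $F(h)=0$. By Fubini's theorem, $\mathcal N_h$ is null for almost every $h$. Replacing $p$ by $p/\tau$ in plant and controller has the same effect on $F$ as replacing $h$ by $\tau h$. This substitution is an invertible linear map of the coefficients, and it carries $\mathcal N_{\tau h}$ onto $\mathcal N_h$. So every $\mathcal N_h$ is null, which is Statement 2. ∎

**Remark 4.** In the cases of Theorem 3, suppose that $\bar\theta^N$ has bounded second moments and tends to a non-random converging point $\bar\theta$. Uniform integrability gives $\mathbb E\{\bar\theta^N\}\to\bar\theta\ne\theta^*$, so the estimator is also asymptotically biased.

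If the controller and the period are both prescribed, we claim only that the estimator is inconsistent whenever $f(\theta^*)\neq0$. This conditional statement is also what the arguments in [3,6] establish.

## 5 Analysis of both estimators in Setting 2

Replace $G$ by $G^*$ in $\psi$ to obtain
$$\chi=\frac1A\,(-pG^*,\dots,-p^nG^*,\;1,\dots,p^m)^\top .$$
Then $[\chi]Qr$ is the regressor free of noise and interpolation error that appears in [3]. Let $\nu=(0,\dots,0,[1/A]Qv,\dots,[p^m/A]Qv)^\top$, and set
$$M_0=\begin{cases}\mathbb E\{([\psi]Qr)([\chi]Qr)^\top+\nu\nu^\top\}&\text{(SRIVC)},\\ \mathbb E\{\hat\varphi\,([\chi]Qr)^\top\}&\text{(CLSRIVC)}.\end{cases}$$
Both consistency theorems in [3] assume that
$$\|M-M_0\|_2<\sigma_{\min}(M_0), \tag{6}$$
with $M-M_0$ written out there as a sum of interpolation and noise terms.

The next lemma replaces most of the earlier analysis. Identity (7) is the familiar linear-in-the-error relation of instrumental variable and pseudo-linear regression theory [9,11]. We apply it before sampling, so no interpolation error appears.

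**Lemma 5.** *Suppose that Assumptions 1–3 hold in Setting 2, and let $R=\mathbb E\{\hat\varphi\,([\chi]u)^\top\}$.*

*(a) Wherever (6) holds, both $M_0$ and $M$ are non-singular.*

*(b) Wherever $\mathbb E\{\hat\varphi_kv_k\}=0$, we have $f(\theta)=R(\theta)(\theta^*-\theta)$.*

*Proof.* Inequality (6) forces $\sigma_{\min}(M_0)>0$. For a unit vector $x$, it also gives $\|Mx\|\ge\sigma_{\min}(M_0)-\|M-M_0\|_2>0$. This proves (a).

Since $A^*G^*=B^*$,
$$\chi^\top(\theta^*-\theta)=\frac{(A-A^*)G^*+B^*-B}{A}=G^*-G. \tag{7}$$
By (2), $\varepsilon=[G^*-G]u+v=([\chi]u)^\top(\theta^*-\theta)+v$. Correlating with $\hat\varphi$ proves (b). ∎

### 5.1 The SRIVC estimator

**Assumption 4.** The noise $v$ is white and $[\psi]C_{\rm d}$ is strictly proper. On $\Theta$, the latter means that $m<n$ or that $C_{\rm d}$ is strictly proper.

**Assumption 5.** Every zero $\lambda$ of $A^*$ satisfies $|\operatorname{Im}\lambda|<\pi/h$.

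Assumption 4 is the no-feedthrough hypothesis in the form in which the Appendix of [3] uses it.

**Theorem 6.** *Consider SRIVC in Setting 2 under Assumptions 1–5.*

1. *The matrix $M$ is non-singular wherever (6) holds.*
2. *There is a non-random null set $Z$ of model denominators, with $A^*\notin Z$, for which the following holds almost surely. If a converging point $\bar\theta$ satisfies (6), has $\bar A,\bar B$ coprime, and has $\bar A\notin Z$, then $\bar\theta=\theta^*$. If $n=n^*$, then $Z$ misses a neighborhood of $A^*$.*

*Proof of Statement 1.* This is Lemma 5(a). ∎

*Proof of Statement 2.* By Assumption 4, $\hat\varphi_k$ is linear in $r$ and $v_{k-1},v_{k-2},\dots$, so it is uncorrelated with $v_k$. Lemmas 1 and 5(b) give
$$R(\bar\theta)(\theta^*-\bar\theta)=0. \tag{8}$$
If $v=0$, then $R=M_0$, and Lemma 5(a) lets us take $Z=\emptyset$. Assume from now on that $\rho_0>0$.

The entries of $\psi$ are linearly independent when $A,B$ are coprime. Indeed, a linear relation reads $AY=BX$, with $\deg X\le n$, $\deg Y\le m$ and $X(0)=0$. Coprimeness gives $(X,Y)=(WA,WB)$ for a polynomial $W$. It is constant because $\deg A=n$ or $\deg B=m$, and it is zero because $X(0)=0$. The same argument with $A^*,B^*$ applies to $\chi$.

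Let $\mathbf p=(1,p,\dots,p^{n+m})^\top$. By counting dimensions, $\psi$ and $\chi$ are invertible linear transforms of $\mathbf p/A^2$ and $\mathbf p/(AA^*)$. So, as in [3], it suffices to study
$$\Phi(A)=\mathbb E\big\{([\mathbf p/A^2]u)\,([\mathbf p/(AA^*)]u)^\top\big\},$$
which has the same rank as $R$. Take $Z=\{A:\det\Phi(A)=0\}$. Outside $Z$, equation (8) gives $\bar\theta=\theta^*$.

The Hurwitz denominators of degree $n$ form a connected open set, since all zeros can be moved along segments to $-1$. On this set $\det\Phi$ is analytic, by Lemma 10. To show that $Z$ is null, we therefore need only one point of the set where $\det\Phi\ne0$.

Assumption 3 gives $n+m\le2n^*$, so $K=x^\top\mathbf p/(A^*)^2$ is proper for every vector $x$. Its step response has the form
$$s(t)=K(0)+\sum_\lambda c_\lambda(t)e^{\lambda t},$$
where the $c_\lambda$ are polynomials and $\lambda$ runs over the distinct zeros of $A^*$. By Assumptions 1 and 5, the numbers $1$ and $e^{\lambda h}$ are distinct and non-zero. Hence $s(h)=s(2h)=\dots=0$ forces $x=0$. For $x\ne0$ we obtain
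$$x^\top\Phi(A^*)x=\mathbb E\{([K]u)^2\}\ge\rho_0\,\|[K]Q\|_{\ell^2}^2>0. \tag{9}$$
Thus $A^*\notin Z$, and the proof is complete if $n=n^*$.

If $n>n^*$, take $A=A^*(1+\epsilon p)^{n-n^*}$ and let $\epsilon\downarrow0$. The extra factors convolve the step responses with gamma densities that concentrate at zero. The sampled step responses of both $x^\top\mathbf p/A^2$ and $x^\top\mathbf p/(AA^*)$ then tend to $0,s(h),s(2h),\dots$, and they settle at a uniform exponential rate. Both filters thus have the same $\ell^1$ limit, which is non-zero for $x\neq0$. As in (9), $\Phi(A)$ tends to a positive definite matrix, so $\det\Phi(A)\neq0$ for small $\epsilon$. ∎

**Remark 7.** For fixed $\theta$, the difference $R-M_0$ is proportional to the noise variance. If $\|R-M_0\|_2<\sigma_{\min}(M_0)$ at $\bar\theta$, then (8) gives $\bar\theta=\theta^*$ with no exceptional set.

### 5.2 The CLSRIVC estimator

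Here colored noise and direct feedthrough are allowed, and there is no exceptional set.

**Theorem 8.** *Consider CLSRIVC in Setting 2 under Assumptions 1–3.*

1. *The matrix $M$ is non-singular wherever (6) holds.*
2. *Almost surely, every converging point that satisfies (6) equals $\theta^*$.*

*Proof.* Statement 1 is Lemma 5(a). The instrument depends on $r$ alone, so $\mathbb E\{\hat\varphi_kv_k\}=0$ and $R=M_0$. Lemmas 1 and 5(b) give $M_0(\bar\theta)(\theta^*-\bar\theta)=0$, and $M_0(\bar\theta)$ is non-singular by Lemma 5(a). ∎

## 6 An example: the exceptional set is necessary

Generic non-singularity of $\Phi$ says nothing about $\Phi(\bar A)$, because the algorithm selects $\bar A$. False solutions are known for output error criteria [8] and for correlation methods [1]. We show that (6) does not exclude them for SRIVC.

**Proposition 9.** *There is a loop in Setting 2 that satisfies Assumptions 1–5, with $n=n^*=2$, $m=m^*=0$ and a reference persistently exciting of every order, and that has the following property. For an open set of initial estimates, SRIVC almost surely has a converging point $\bar\theta\ne\theta^*$. At $\bar\theta$, and at all iterates for large $N$, condition (6) holds and the model is stable and coprime, with poles in $|\operatorname{Im}\lambda|<\pi/h$. All of this persists under small changes of the plant.*

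*Proof.* The filter $T=[1/(1+hp)^2]$ is strictly proper, does not depend on $h$, and has unit static gain. Choose
$$G^*=\frac{1}{h(1+hp)^2},\qquad C_{\rm d}=\frac h{1-T},$$
so that $Q=h$. Let $D(x)=1-x+x^2$ and
$$(x_1,x_2)=(\tfrac18,4),\quad(\alpha_1,\alpha_2)=(\tfrac{16}{31},\tfrac{15}{31}),\quad\omega_l=\sqrt{x_l},\quad\mu_l=\alpha_lD(x_l)^2/x_l^2 .$$
Take $r=1/h+\xi$, where
$$\xi_k=\sum_{l=1}^2\sqrt{2\mu_l}\cos(\omega_lkh+\phi_l)+e_k .$$
The phases $\phi_l$ are uniform, and $e$ and $v$ are Gaussian white noises of variances $h$ and $9/h$. All are independent.

Write $b_0=1/h+\beta$, $\gamma=1+h\beta$ and $z=\xi-v$. Then $u=1+hz$ and, for $i=1,2$,
$$\hat\varphi_i=-\gamma[p^i/A^2]z,\qquad\varphi_i=-[p^i/A]\big(T\xi+(1-T)v\big),$$
$$\hat\varphi_3=\varphi_3=1+h[1/A]z,\qquad\varepsilon=-\beta+(T-\gamma[1/A])z+v .$$

*The limit $h\to0$.* The filters above have bounded $\ell^1$ norms, so $e$ contributes $O(h)$ to all second moments. If $K$ has impulse response $g$, then $|[K](e^{\mathrm i\omega h})-K(\mathrm i\omega)|\le\omega h\|g\|_{L^1}$. The sinusoids therefore contribute their continuous-time values in the limit.

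To handle $v$, note that the instrument filters and their derivatives in $a_1,a_2$ have relative degree at least two. For such a $K$, the impulse response $g$ is Lipschitz on $\mathbb R$, so consecutive coefficients of $[K]$ differ by $O(h^2)$. The coefficients of $T$ decay geometrically and sum to one. Hence, in the $\ell^2$ inner product,
$$\langle[K],T\rangle=O(h^2),\qquad\langle[K],[p^j/A](1-T)\rangle=O(h^2).$$
These terms still vanish in the limit after multiplication by $9/h$. The remaining noise terms are Riemann sums for $L^2$ inner products of impulse responses, and the impulse response of $1/A$ has squared $L^2$ norm $1/(2a_1)$.

It follows that, locally uniformly in $(a_1,a_2,\beta)$,
$$f\to-(\nabla J,\beta)\ \text{ together with first derivatives},\qquad M,\,M_0\to\operatorname{diag}(P,1),$$
where
$$J=\frac9{4a_1}+\frac12\sum_l\mu_l\Big|1-\frac1{A(\mathrm i\omega_l)}\Big|^2,\qquad P_{ij}=\sum_l\mu_l\operatorname{Re}\frac{(\mathrm i\omega_l)^i(-\mathrm i\omega_l)^j}{A(\mathrm i\omega_l)^2A(-\mathrm i\omega_l)} .$$

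*The point $a_1=a_2=1$.* Let an overline denote the average over $x_1,x_2$ with weights $\alpha_1,\alpha_2$. Then
$$\overline x=2,\qquad\overline{1/x}=\tfrac{17}4,\qquad\overline{1/D}=\tfrac{457}{741},\qquad\overline{x/D}=\tfrac{164}{741}.$$
With $x=\omega^2$, we have
$$\Big|1-\frac1{A(\mathrm i\omega)}\Big|^2=1+\frac{2a_2x-1}{(1-a_2x)^2+a_1^2x}.$$
Evaluating at $a_1=a_2=1$ gives
$$\nabla J=\big(\overline{1/x}-\tfrac{17}4,\ 2-\overline x\big)=0,\qquad P=\begin{pmatrix}13/4&-1\\1&-1\end{pmatrix},$$
$$\nabla^2J=\begin{pmatrix}\frac{27}4+4\,\overline{(2x-1)/D}&6-4\,\overline{(x+1)/D}\\[2pt]6-4\,\overline{(x+1)/D}&-3-4\,\overline{(x-2)/D}\end{pmatrix}\approx\begin{pmatrix}6.0536&2.6478\\2.6478&1.0486\end{pmatrix}.$$
The matrix $P^{-1}\nabla^2J$ has trace in $(1.17,1.18)$ and determinant in $(0.29,0.30)$. Both its eigenvalues therefore lie in $(0,1)$.

*Conclusion.* Fix a sufficiently small $h$. Since $\nabla^2J$ is non-singular, $f$ has a zero $\bar\theta$ with $(a_1,a_2,\beta)$ close to $(1,1,0)$, whereas $(a_1^*,a_2^*)=(2h,h^2)$. Near $\bar\theta$, the matrices $M$ and $M_0$ are close to the same invertible matrix, so (6) holds. The stated properties of the model hold there too.

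The Jacobian of $\theta\mapsto\theta+M^{-1}f$ at $\bar\theta$ is close to $\operatorname{diag}(I-P^{-1}\nabla^2J,0)$, so its spectral radius is below one. In a suitable norm, the map thus contracts a closed ball about $\bar\theta$ into its interior.

This property survives $C^1$-small perturbations. By Lemma 10, it holds for nearby plants and, almost surely, for the sample iteration (3) when $N$ is large. The fixed points of the sample iteration tend to the fixed point of the limiting map. ∎

## 7 Conclusions

The closed-loop behavior of both estimators can be read from the equation $f(\bar\theta)=0$. Under continuous-time control, the limit (5) shows that the true parameter fails this equation for almost every loop covered by Theorem 3. Under discrete-time control, identity (7) turns it into $R(\bar\theta)(\theta^*-\bar\theta)=0$ whenever the instrument is uncorrelated with the noise. For CLSRIVC, condition (6) makes $R$ invertible. For SRIVC, under the hypotheses of Theorem 6, $R$ is invertible outside a null set, and the iterations can converge to a point of that set.

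## Appendix

We identify a discrete-time filter with its impulse response in the convolution algebra $\ell^1$.

**Lemma 10.** *(a) If $K$ is proper and stable with a denominator of fixed degree, then $[K]\in\ell^1$ is analytic in $h>0$ and in the coefficients of $K$, and (4) holds in $\ell^1$. A stable causal rational discrete-time filter is likewise analytic in its coefficients.*

*(b) Let Assumption 2 hold and let $x,x'\in\{r,v\}$. Almost surely,*
$$\frac1N\sum_{k=1}^N(Hx)_k(H'x')_k\to\mathbb E\{(Hx)_k(H'x')_k\}$$
*uniformly for $H,H'$ in compact subsets of $\ell^1$. The limit is a bounded bilinear form.*

*Consequently, the second moments used above are analytic in the filter parameters. Almost surely, $f_N\to f$ and $M_N\to M$ locally uniformly on $\Theta$, together with first derivatives.*

*Proof.* (a) Write $K=K_\infty+\mathbf c(pI-\mathbf F)^{-1}\mathbf b$ in companion form. The coefficients of $[K]$ are $K_\infty$ and
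$$\mathbf c\,e^{(j-1)h\mathbf F}(e^{h\mathbf F}-I)\mathbf F^{-1}\mathbf b,\qquad j\ge1 .$$
They are holomorphic on a small complex neighborhood of the given parameters. They also decay there at a uniform geometric rate, since the spectral radius of $e^{h\mathbf F}$ stays below a constant less than one. This gives analyticity in $\ell^1$, and the same argument applies to a discrete-time realization.

As $h\to\infty$ we have $e^{h\mathbf F}\to0$. The coefficient with $j=1$ tends to $K_0-K_\infty$, and the later ones tend to zero in $\ell^1$. This is (4).

(b) Initial conditions add geometrically decaying transients, so we may start the loop and the filters from rest. With $\|x\|_N^2=\frac1N\sum_{k=1}^Nx_k^2$, the triangle inequality gives $\|Hx\|_N\le\|H\|_{\ell^1}\|x\|_N$. The sample bilinear forms are therefore almost surely bounded uniformly in $N$. The same inequality in mean square bounds the limiting form.

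By Assumption 2, the forms converge on finitely supported filters, which are dense in $\ell^1$. Uniformly bounded forms that converge on a dense set converge uniformly on compact sets. ∎
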